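# The Price of an Unknown Outlier Direction in Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Haile and Wang let outliers enter the measurements through an unknown matrix $D$, and their bound on the squared error is quadratic in the outlier magnitude $\mu$. This paper determines how much of that dependence any filter can remove. We consider discrete-time linear Gaussian systems with nonsingular noise and deterministic outliers of any duration. The matrix $D$ lies in a ball of nondegenerate matrices, each of which could be decoupled if it were known. The price of not knowing $D$ is the minimax cumulative mean-square error in excess of the decoupling filter, over all horizons. We prove that this price is $\Theta(\log\mu)$ for stable plants and $\Theta(\mu^2)$ for unstable plants with no eigenvalue on the unit circle. With an eigenvalue on the circle, it is $\Theta(\mu^2)$ per step. The last two lower bounds exclude one case: a nonreal eigenvalue combined with a scalar outlier and three or more sensors. For a stable plant with two sensors, the coefficient of $\log\mu$ tends, as the ball shrinks, to four times the peak power spectral density of the decoupled estimate.

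**Index Terms:** Kalman filter, measurement outlier, unknown input, minimax lower bound, covariance matching.

## I. Introduction

One source of interference often corrupts several sensors, in proportions that the designer does not know. Fang, Haile and Wang [1] model this by adding $Dd_k$ to the measurement, with both $D$ and $d_k$ unknown. They saturate the innovation of the Kalman filter (KF) adaptively. For noise-free linear plants satisfying a matrix inequality, they bound the limiting squared error by $O(1+\mu^2)$, where $\mu$ bounds the outliers. If $D$ were known and enough outputs remained, the outliers could be projected out, and the error would not depend on $\mu$. We ask how much of this gap is unavoidable.

*Literature review.* Three lines of work are relevant. The first treats $d_k$ as an unknown input and decouples it [2], [3]. This requires $D$, which has also been estimated for use in fault diagnosis [4]. Secure estimation lets the range of $D$ be one of finitely many coordinate subspaces. With enough redundancy, it matches the worst-case error of an oracle [5].

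The second line limits the influence of each measurement [1], [6], [7]. Guarantees relative to an oracle are known when the corrupted times are random [8], which excludes outliers that are always present.

The third line learns from data. Covariance matching [9] and adaptive interference cancellation [10] estimate a stationary disturbance covariance. Moon and Weissman [11] obtain regret logarithmic in the horizon against finite impulse response filters, for bounded deterministic signals. When the plant itself is unknown, state estimation has linear regret [12]. To our knowledge, the minimax cost of an unknown $D$ has not been determined.

*Statement of contribution.* We find the order of this cost under Assumption 1 below.

| Eigenvalues of the plant | Cost of not knowing $D$ |
|---|---|
| All inside the unit circle | $\Theta(\log\mu)$ in total |
| None on the circle, some outside | $\Theta(\mu^2)$ in total |
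| Some on the circle | $\Theta(\mu^2)$ per step |

The last two lower bounds require that the eigenvalue be real, that $D$ have at least two columns, or that there be two sensors. An integrator is therefore harder than a scalar, exponentially unstable plant. Neither adding sensors nor knowing $D$ to a small positive tolerance changes these orders. For stable plants with two sensors, we also find the sharp local constant.

The upper bounds use covariance matching with deliberate overinflation, together with the log-determinant argument of online regression [13]. The lower bounds adapt the van Trees inequality [14] and the eigenvector attacks of [15]. Unlike in [15], every candidate $D$ here is harmless when known.

*Organization.* Section II constructs and analyzes the filter. Section III proves the lower bounds. Section IV gives an example, and Section V concludes.

*Notation:* $\Pi_D$ is the orthogonal projector onto the orthogonal complement of the range of $D$. The map $\mathrm{sat}_r$ projects onto the Euclidean ball of radius $r$ about zero. The $e_j$ are coordinate vectors, and $\mathrm i^2=-1$. A matrix is Schur if its eigenvalues lie in the open unit disc. The letter $c$ denotes positive constants that may change between lines. They do not depend on $\mu$, time or the outliers.

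## II. A Filter That Learns the Outlier Direction

### A. Model and Filter Architecture

Consider
$$
\begin{aligned}
x_{k+1}&=Ax_k+w_k,\qquad x_0=0,\\
y_k&=s_k+\theta_k,\qquad s_k=Cx_k+v_k,\qquad \theta_k=Dd_k,
\end{aligned}\tag{1}
$$
with measurements at $k\ge1$ and $D\in\mathbb R^{p\times m}$. The noises $w_k\sim N(0,Q)$, $Q>0$, and $v_k\sim N(0,I)$ are all independent. Any nonsingular measurement covariance reduces to $I$ by scaling. The sequence $d$ is deterministic, with $\|Dd_k\|\le\mu$ and $\mu\ge2$. We set $s_k=\theta_k=0$ for $k\le0$. A filter is any sequence of measurable maps $\hat x_k(y_1,\dots,y_k)$.

For $\Omega\ge0$ with $(A,\Omega C)$ detectable, the steady-state KF with measurement precision $\Omega$ is
$$
\begin{aligned}
P^{-1}&=(APA^\top+Q)^{-1}+C^\top\Omega C,\\
K&=PC^\top\Omega,\qquad L=(I-KC)A,\\
X_k(\Omega)&=\textstyle\sum_{l\ge0}L^lKy_{k-l}.
\end{aligned}\tag{2}
$$
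It is standard that $P=P(\Omega)>0$ is unique and nonincreasing in $\Omega$, and that $L$ is Schur [16].

The decoupling filter is $X_k(\Pi_D)$. It is unaffected by $d$, and its steady-state mean-square error is $J(D)=\operatorname{tr}P(\Pi_D)$. Define the regret
$$
\mathcal R_T=\sum_{k=1}^T\big(\mathbb E\|\hat x_k-x_k\|^2-J(D)\big).
$$

**Assumption 1.** $D$ lies in a closed ball $\mathbb D$ with center $D_0$ and radius $\delta>0$. Every $D\in\mathbb D$ has rank $m<p$, makes $(A,\Pi_DC)$ detectable, and satisfies $\Pi_DC\ne0$ and $\Pi_DC\ne C$.

The last two conditions say that some information survives decoupling and that the outliers affect the ordinary KF. The *price of not knowing $D$* is
$$
\mathcal P(\mu)=\inf_{\hat x}\ \sup_{D\in\mathbb D,\ d,\ T\ge0}\mathcal R_T .
$$
The filter in this infimum may depend on $\mu$ and $\mathbb D$.

Our filter uses an inflation factor $\kappa\ge1$, a real polynomial prefilter $\psi$ in $z^{-1}$, an offset $k_0$ and a fallback estimate $\bar x_k$. There are two designs.

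- **Case S.** $A$ is Schur. Take any $\psi$ with a stable causal inverse, such as $\psi=1$. Put $k_0=1$ and $\bar x_k=0$.
- **Case U.** $A$ has no eigenvalue on the unit circle, and Assumption 1 holds. Put $\psi=\det(I-z^{-1}A)$, $k_0=1+\kappa\|\psi\|_1^2\mu^2$ and $\bar x_k=X_k(I)$. Here $\|\psi\|_1$ is the sum of the absolute coefficients.

A tilde denotes filtering by $\psi$. With $N_k=k+k_0$, the filter is
$$
\begin{aligned}
\hat\Lambda_k&=N_kI+\kappa\sum_{j\le k}\big(\tilde y_j\tilde y_j^\top-\mathbb E\,\tilde s_j\tilde s_j^\top\big),\qquad
\hat\Omega_k=N_k\hat\Lambda_k^{-1},\\
\hat x_k&=\bar x_k+\mathrm{sat}_{N_k}\big(X_k(\hat\Omega_k)-\bar x_k\big).
\end{aligned}\tag{3}
$$
If $\hat\Lambda_k$ is not positive definite, we put $\hat x_k=\bar x_k$.

A strong outlier reveals its direction, which (3) then suppresses. A weak outlier leaks into the estimate, but the filter then also uses measurements that decoupling would discard. A large $\kappa$ makes this gain exceed the leakage.

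### B. Error Analysis

We first collect some preliminaries. By the implicit function theorem, $P$ is analytic in $\Omega$. On compact sets of admissible $\Omega$, the powers $L^l$ and their derivatives of any fixed order decay geometrically and uniformly. We use this in a neighborhood of $\{0\le\Omega\le I\}$ in Case S, and of $\{\Omega:\Pi_D\le\Omega\le I\text{ for some }D\in\mathbb D\}$ in Case U.

The error of (2) is $X_k(\Omega)-x_k=\varepsilon_k(\Omega)+\beta_k(\Omega)$, where $\varepsilon_0=0$ and
$$
\begin{aligned}
\varepsilon_k&=L\varepsilon_{k-1}-(I-KC)w_{k-1}+Kv_k,\\
\beta_k&=\textstyle\sum_{l\ge0}G_l(\Omega)\,\Omega\,\theta_{k-l},\qquad G_l=L^lPC^\top .
\end{aligned}
$$

In both cases $\tilde s$ is the output of a stable causal system driven by $(w,v)$. In Case U this follows from the Cayley–Hamilton theorem. Also, $\theta$ is the convolution of $\tilde\theta$ with a geometrically decaying sequence, which is causal in Case S and two-sided in Case U. Fix $\rho<1$ larger than all the decay rates just mentioned.

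Fix $T$. By causality we may set $d_j=0$ for $j>T$. Write $\Pi=\Pi_D$ and $\bar C=(I-\Pi)C$, and define
$$
\Lambda_k=\mathbb E\hat\Lambda_k=N_kI+\kappa\sum_{j\le k}\tilde\theta_j\tilde\theta_j^\top,\qquad \Omega_k=N_k\Lambda_k^{-1}.
$$
Then $\Omega_k\Pi=\Pi$ and $\Pi\le\Omega_k\le I$. In Case U each increment of $\Lambda_k$ is at most $k_0I$, so
$$
\Lambda_{k+l}\le(1+l)\Lambda_k .\tag{4}
$$
Finally, let
$$
\begin{aligned}
a_k&=\operatorname{tr}\big(C^\top(\Omega_k-\Pi)C\big)=\operatorname{tr}(\bar C^\top\Omega_k\bar C),\\
B_k&=\sum_j\rho^{|k-j|}\|C^\top\Omega_k\tilde\theta_j\|,\qquad
b_k=\sum_j\rho^{|k-j|}\|\Omega_k^{1/2}\tilde\theta_j\|.
\end{aligned}
$$
In Case S these sums run over $j\le k$ only. The first result compares the gain $a_k$ with the leakage $B_k$.

**Lemma 1.** *There are constants $c_0,c>0$, independent of $\kappa$, such that $\|\beta_k(\Omega_k)\|\le cB_k$ and*
$$
\mathbb E\|\varepsilon_k(\Omega)\|^2\le J(D)-c_0a_k\qquad\text{for }\Omega_k\le\Omega\le I,\tag{5}
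$$
$$
\sum_{k=1}^TB_k^2\le\frac c\kappa\Big(k_0+\sum_{k=1}^Ta_k\Big).\tag{6}
$$

*Proof:* The bound on $\beta_k$ follows by expressing $\theta$ through $\tilde\theta$. For $0<U\le V\le rU$, simultaneous diagonalization by congruence gives
$$
\begin{aligned}
V^{-1}(V-U)V^{-1}&\le U^{-1}-V^{-1},\\
U^{-1}(V-U)U^{-1}&\le r\,(U^{-1}-V^{-1}).
\end{aligned}\tag{7}
$$
Equation (2) implies
$$
P=LPL^\top+(I-KC)Q(I-KC)^\top+PC^\top\Omega CP.\tag{8}
$$
For $\Omega\le I$ the last term dominates $KK^\top$. Hence $\operatorname{Cov}\varepsilon_k\le P(\Omega)$ by induction. By monotonicity and (2),
$$
P(\Omega)^{-1}\ge P(\Pi)^{-1}+C^\top(\Omega_k-\Pi)C.
$$
The first inequality in (7) now gives (5).

For (6), put $u_k=\operatorname{tr}(\bar C^\top\Lambda_k^{-1}\bar C)=a_k/N_k$. Since $\Omega_k\tilde\theta_j$ lies in the range of $D$, we may replace $C$ by $\bar C$ in $B_k$. By (7) and (4),
$$
\begin{aligned}
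\kappa\|C^\top\Omega_k\tilde\theta_{k-l}\|^2&\le N_k^2(u_{k-l-1}-u_k) &&(0\le l<k),\\
\kappa\|C^\top\Omega_k\tilde\theta_{k+l}\|^2&\le(1+l)N_k^2(u_k-u_{k+l})&&(l\ge1,\text{ Case U}).
\end{aligned}
$$
Sum either line over $k\le T$ with $l$ fixed. The coefficient of $u_j$ is at most $c(1+l)^2k_0N_j$ for $j\le l$ and at most $c(1+l)^2N_j$ for $j>l$. It is nonpositive for $j>T$. As $a_j\le\|C\|_F^2$, the sum is at most $c(1+l)^3(k_0+\sum_{k=1}^Ta_k)$. Cauchy–Schwarz with the weights $\rho^l$ gives (6). •

We can now bound the regret.

**Theorem 1.** *In Cases S and U, for a sufficiently large fixed $\kappa$, the filter (3) satisfies*
$$
\mathcal R_T\le c\big(k_0+\log(\mu T)\big)-\frac{\|\bar C\|_F^2\,T}{c\,\mu^2}\qquad(T\ge1).\tag{9}
$$
*In Case S the filter and $c$ depend only on $A,C,Q,\psi$, and (9) holds for every $D$ of every rank.*

*Proof:* Put $h_j=\kappa\tilde\theta_j^\top\Lambda_j^{-1}\tilde\theta_j\le1$. Then
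$$
h_j\le\operatorname{tr}\big(\Lambda_j^{-1}(\Lambda_j-\Lambda_{j-1})\big)\le\log\det\Lambda_j-\log\det\Lambda_{j-1}.
$$
By monotonicity of $\Lambda_k$ and (4), each term of $b_k$ satisfies $\|\Omega_k^{1/2}\tilde\theta_j\|^2\le N_k(1+|k-j|)h_j$. Thus $\eta_k=(1+b_k^2)/N_k$ obeys
$$
\eta_k\le c,\qquad \sum_{k=1}^T\eta_k\le c\log(\mu T).\tag{10}
$$

Fix $k$ and write $N=N_k$. Define the centered matrix
$$
Z=\Lambda_k^{-1/2}(\hat\Lambda_k-\Lambda_k)\Lambda_k^{-1/2},
$$
where
$$
\hat\Lambda_k-\Lambda_k=\kappa\sum_{j\le k}(\tilde s_j\tilde\theta_j^\top+\tilde\theta_j\tilde s_j^\top)+\kappa\sum_{j\le k}(\tilde s_j\tilde s_j^\top-\mathbb E\,\tilde s_j\tilde s_j^\top).\tag{11}
$$
The covariances of $\tilde s$ decay geometrically. Moreover $\Lambda_k\ge NI$ and $\kappa\sum_{j\le k}\|\Lambda_k^{-1/2}\tilde\theta_j\|^2\le p$. Hence $\mathbb E\|Z\|^2\le c/N$. All moments of a quadratic Gaussian polynomial are comparable, so $\|Z\|_{L^r}=O(N^{-1/2})$ for every fixed $r$.

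Call a linear combination of the noises *local* if the coefficients of $w_{j-1}$ and $v_j$ are $O(\rho^{k-j})$ for $j\le k$ and zero for $j>k$. The entries of $\varepsilon_k$ and of its derivatives are local. A local variable has covariance $O(\rho^{k-j})$ with $\tilde s_j$. For local $\xi,\xi'$, the Gaussian moment formula therefore gives
$$
\|\mathbb E[\xi Z]\|\le cb_k/N,\qquad \|\mathbb E[\xi\xi'Z]\|\le c/N.\tag{12}
$$
Only the first sum in (11) contributes to the first bound, and only the second sum to the second.

Now write $\hat\Omega_k=\Omega_k^{1/2}(I+Z)^{-1}\Omega_k^{1/2}$, and regard
$$
\Psi(Z)=\|\varepsilon_k(\hat\Omega_k)+\beta_k(\hat\Omega_k)\|^2
$$
as a function of $Z$ on a small fixed ball about zero. There $\beta_k$ and its derivatives in $Z$ are $O(b_k)$. The derivatives of $\Psi$ up to order three are thus bounded by $(1+b_k^2)$ times a random variable with bounded moments of every order.

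Suppose that $Z$ lies in this ball and $\|x_k-\bar x_k\|\le N$. Saturation then cannot increase the error, so $\|\hat x_k-x_k\|^2\le\Psi(Z)$. Since $\|x_k-\bar x_k\|_{L^r}=O(\sqrt N)$, these conditions fail with probability $O(N^{-r})$ for every $r$. The squared error and the Taylor polynomials of $\Psi$ of degree at most two have $L^2$ norm $O(N^2)$. The failure event therefore contributes $O(N^{-2})$ to their means.

Expand $\Psi$ to first order. The remainder has mean $O(\eta_k)$. Each entry of $\nabla\Psi(0)$ is a sum of a deterministic term, local variables multiplied by $O(b_k)$, and products of two local variables. By $\mathbb EZ=0$ and (12), the linear term also has mean $O(\eta_k)$. Lemma 1 now gives
$$
\mathbb E\|\hat x_k-x_k\|^2-J(D)\le-c_0a_k+cB_k^2+O(\eta_k),\tag{13}
$$
where $c_0$ and $c$ do not depend on $\kappa$. Sum over $k$ and apply (6) and (10). For large $\kappa$,
$$
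\mathcal R_T\le c\big(k_0+\log(\mu T)\big)-\frac{c_0}2\sum_{k=1}^Ta_k .
$$
Finally, $\Omega_k\ge I/(c\mu^2)$ gives $a_k\ge\|\bar C\|_F^2/(c\mu^2)$. •

Under Assumption 1, $\|\bar C\|_F$ is bounded away from zero on $\mathbb D$. Maximizing (9) over $T$ gives $O(\log\mu)$ in Case S and $O(\mu^2)$ in Case U.

With two sensors the logarithmic term can be made sharp. Let $F_D(\omega)=\sum_lL^lKe^{-\mathrm i\omega l}$ be the frequency response of the decoupling filter. For $p=2$ and $m=1$, let $\nu$ be a unit vector orthogonal to $D$, and put
$$
\begin{aligned}
\Phi_D(\omega)&=1+\|\nu^\top C(e^{\mathrm i\omega}I-A)^{-1}Q^{1/2}\|^2,\\
\gamma(D)&=\max_\omega\|F_D(\omega)\nu\|^2\,\Phi_D(\omega),\\
\sigma_D^2&=\max_\omega|\psi|^2\Phi_D,\qquad \tau_D^2=\max_\omega\|F_D\nu\|^2/|\psi|^2 ,
\end{aligned}
$$
with $\psi$ evaluated at $z=e^{\mathrm i\omega}$. Thus $\gamma(D)$ is the peak of the total power spectral density of the decoupled estimate.

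**Theorem 2.** *Let $A$ be Schur, let $p=2$, and let Assumption 1 hold. In (3), replace $\hat\Omega_k$ by $\chi(\hat\Omega_k)$, where $\chi(\Omega)=I-(I-\Omega)^3$. For a sufficiently large fixed $\kappa$,*
$$
\sup_{D,d,T}\mathcal R_T\le\Big(4\max_{D\in\mathbb D}\sigma_D^2\tau_D^2+o(1)\Big)\log\mu\qquad(\mu\to\infty).
$$

*Proof:* Rotate the outputs so that $D$ is parallel to $e_1$, and identify $\theta_j$ with its first coordinate. Then
$$
\Lambda_k=\mathrm{diag}(\lambda_k,N),\qquad \Omega_k=\mathrm{diag}(\varsigma_k^2,1),\qquad \varsigma_k^2=N/\lambda_k.
$$
Since $t\le\chi(t)\le\min(1,3t)$ on $[0,1]$, the zeroth-order term is bounded as in (13).

To treat the next two orders, introduce a free parameter $\varsigma\in[0,1]$ and set
$$
\begin{aligned}
S&=\mathrm{diag}(\varsigma,1),\qquad W=S(I+Z)^{-1}S,\\
q&=(3I-3W+W^2)\,S(I+Z)^{-1}e_1,\\
\Psi(\varsigma,Z)&=\Big\|\varepsilon_k(\chi(W))+\sum_lG_l(\chi(W))\,q\,\varsigma_k\theta_{k-l}\Big\|^2 .
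\end{aligned}
$$
Because $\chi(W)e_1=\varsigma q$, the squared error before saturation is $\Psi(\varsigma_k,Z)$.

Let $H(\varsigma)$ be the mean of the linear and quadratic Taylor terms in $Z$, with the random matrix $Z$ held unchanged as $\varsigma$ varies. The estimates in the proof of Theorem 1 apply equally to $\partial_\varsigma\Psi$, so $|H'(\varsigma)|\le c\eta_k$. The cubic remainder and the failure event contribute $O(\eta_kN^{-1/2})$.

At $\varsigma=0$, direct calculation gives
$$
\chi(W)=\Pi+O(\|Z\|^3),\qquad q=-\frac{Z_{12}}{1+Z_{11}}\,e_2+O(\|Z\|^3).
$$
Put $f_k=\sum_lG_l(\Pi)e_2\theta_{k-l}$, so that $\varsigma_k\|f_k\|\le cb_k$. Then
$$
H(0)=\varsigma_k^2\|f_k\|^2\,\mathbb EZ_{12}^2+2\varsigma_k\,\mathbb E\big[(Z_{11}Z_{12}-Z_{12})\,f_k^\top\varepsilon_k(\Pi)\big].
$$
We bound its three terms in turn.

1. The two sums in (11) are uncorrelated, and $\operatorname{Var}\sum_{j\le k}\tilde\theta_je_2^\top\tilde s_j\le\sigma_D^2\sum_{j\le k}\tilde\theta_j^2$. Hence $\mathbb EZ_{12}^2\le(\kappa\sigma_D^2+c\varsigma_k^2)/N$.
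2. By (11), $\|Z_{11}\|_{L^4}\le c\lambda_k^{-1/2}=c\varsigma_kN^{-1/2}$. The term with $Z_{11}Z_{12}$ is therefore $O(\varsigma_k\eta_k)$.
3. If $x_0$ had law $N(0,P(\Pi))$, the decoupling filter would be an exact conditional mean. Its error would be uncorrelated with $e_2^\top\tilde s_j$ for $j\le k$. The contribution of $x_0$ to that error is $-L^kx_0$, so for $x_0=0$ these covariances are $O(\rho^k)$. The term with $Z_{12}$ alone is thus $O(k\rho^k)$.

Together these bounds give
$$
\mathbb E\|\hat x_k-x_k\|^2-J(D)\le-c_0a_k+cB_k^2+\frac{\kappa\sigma_D^2\|f_k\|^2}{\lambda_k}+O\big((\varsigma_k+N^{-1/2})\eta_k\big).\tag{14}
$$

The map from $\tilde\theta$ to $f$ is causal and has gain $\tau_D$. Hence
$$
\lambda_k\ge\lambda_k':=1+\kappa\tau_D^{-2}\sum_{j\le k}\|f_j\|^2 .
$$
The third term of (14) is at most $\sigma_D^2\tau_D^2(\lambda'_k-\lambda'_{k-1})/\lambda'_k$. Its sum is therefore at most $\sigma_D^2\tau_D^2\log\lambda_T$.

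For the last term, fix $\zeta>0$ and use $\varsigma_k\le\zeta+\varsigma_k^2/\zeta$. Note that
$$
\varsigma_k^2\eta_k=\frac{a_k+B_k^2}{N\|C^\top e_1\|^2},
$$
and that $\|C^\top e_1\|=\|\bar C\|_F$ is bounded below on $\mathbb D$. Beyond an index depending on $\zeta$, the last term is thus at most $c\zeta(\eta_k+a_k+B_k^2)$. Before that index it is bounded. For small $\zeta$, (6) and (10) give
$$
\mathcal R_T\le(\sigma_D^2\tau_D^2+c\zeta)\log(\mu^2T)+c_\zeta-\frac T{c\mu^2}.
$$
The right side is maximized at $T=\Theta(\mu^2)$. Let $\mu\to\infty$ and then $\zeta\to0$. •

**Remark 1.** The hypothesis of [1, Theorem 2] forces $A$ to be Schur. In the notation of that paper, evaluating its matrix inequality at vectors $(e,Ce,0)$ gives
$$
P_{k|k}^{-1}\bar QP_{k|k}^{-1}\ge C^\top R^{-1}C+\alpha P_{k|k-1}^{-1}.
$$
Its bound on $P_{k+1|k}^{-1}$ then yields $A^\top P_{k+1|k}^{-1}A\le(1-\alpha)P_{k|k-1}^{-1}$, and letting $k\to\infty$ proves the claim. Case S therefore covers every state matrix allowed by that theorem. •

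## III. Lower Bounds for All Filters

### A. Stable Plants

The hard outlier is a slowly growing sinusoid. A dither added to it makes the measurements along $D$ almost useless.

Fix a unit vector $\nu$ with $\Pi_{D_0}\nu=\nu$, and a frequency $\omega\in(0,\pi)$. Let
$$
\iota=\min\big\{\|Q^{-1/2}(e^{\mathrm i\omega}I-A)\mathsf x\|^2+\|\mathsf v\|^2:\ \nu=C\mathsf x+\mathsf v+D_0\mathsf b\big\},\tag{15}
$$
where $\mathsf x,\mathsf v,\mathsf b$ are complex vectors. For Schur $A$ we have $0<\iota\le1$. If also $p=2$, then $\iota=1/\Phi_{D_0}(\omega)$ by Cauchy–Schwarz.

**Theorem 3.** *If $A$ is Schur and Assumption 1 holds, then*
$$
\liminf_{\mu\to\infty}\frac{\mathcal P(\mu)}{\log\mu}\ge\frac{4\|F_{D_0}(\omega)\nu\|^2}{\iota}.
$$

*Proof:* Put $\ell=\log\mu$ and
$$
T=\lfloor\mu^2/\ell^4\rfloor,\qquad r_k=\min(\ell^2e^{k/\ell},\,\mu/\ell),\qquad U_k=\sum_{j=1}^kr_j^2 .
$$
Draw $t$ with density $\ell\cos^2(\pi\ell t/2)$ on $|t|\le1/\ell$, and draw independent $g_k\sim N(0,I_m)$. Set
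$$
D=D_0+t\nu e_1^\top,\qquad d_k=r_k\cos(\omega k)e_1+\frac{r_k}{\ell}g_k\qquad(k\le T).
$$
For large $\mu$, this pair is admissible whenever all $\|g_k\|\le\ell$. That fails with probability smaller than every power of $1/\mu$. Replacing a filter by $\mathrm{sat}_\mu(\hat x_k)$ increases its regret up to time $T$ by at most $o(1)$, since $x_k$ is Gaussian with bounded covariance. For a saturated filter, the inadmissible draws contribute $o(1)$. It suffices to bound its mean regret under this prior.

*The conditional filter.* Given $t$, the data are Gaussian, with mean $m_t$ and covariance $\Sigma_t$. The conditional mean $M_k(t,y)$ of $x_k$ is a time-varying KF applied to $y-m_t$. Its measurement precisions are
$$
\Omega'_j=(I+r_j^2\ell^{-2}DD^\top)^{-1}=\Pi_D+O(\ell^2/r_j^2).
$$
Its covariances $P_j$, $j\ge1$, lie between two fixed positive definite matrices. The time-varying form of (8) gives $L_jP_{j-1}L_j^\top\le P_j-I/c$, so products of the $L_j$ decay geometrically. Subtracting the Riccati equations gives
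$$
P_j-P=L_j(P_{j-1}-P)L^\top-P_jC^\top(\Omega_j'-\Pi_D)CP,\tag{16}
$$
where $P$ and $L$ belong to $\Pi_D$. Since $\sum_{j\le T}\ell^2/r_j^2=O(1)$, it follows that $\sum_{j\le T}\|P_j-P\|=O(1)$. By orthogonality, the mean regret is
$$
\sum_{k=1}^T\mathbb E\|\hat x_k-M_k\|^2+O(1).\tag{17}
$$

Let $\mathsf S$ be the $t$-derivative of the joint log-density of $(t,y_1,\dots,y_k)$. Integration by parts gives $\mathbb E[(\hat x_k-M_k)\mathsf S]=\mathbb E\,\partial_tM_k$. Therefore
$$
\mathbb E\|\hat x_k-M_k\|^2\ge\frac{\|\mathbb E\,\partial_tM_k\|^2}{\mathbb E\,\mathsf S^2}.\tag{18}
$$
The estimates below are uniform over $\ell\le k\le T$ and over $t$. In this range $r_k^2/U_k=O(1/\ell)$.

*The numerator.* The map $M_k$ is linear in $y-m_t$, which has conditional mean zero. Hence $-\mathbb E[\partial_tM_k\mid t]$ is the response of the KF to the signal $\dot m_j=r_j\cos(\omega j)\nu$. By (16), its gains at times $j\ge\ell/2$ converge to those of $X_k(\Pi_{D_0})$. Also $r_{k-l}/r_k\le1$, and this ratio tends to one for each fixed $l$. Geometric decay then gives
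$$
\mathbb E\,\partial_tM_k=-r_k\big[\operatorname{Re}\big(e^{\mathrm i\omega k}F_{D_0}(\omega)\nu\big)+o(1)\big].
$$

*The denominator.* The quantity $\mathbb E\,\mathsf S^2$ is the sum of three information terms, averaged over $t$. The prior contributes $O(\ell^2)=o(U_k)$.

The covariance $\Sigma_t$ contributes the Fisher information of the model without the sinusoid. Revealing $x$ and $g$ can only increase this information, so it is at most $U_k/\ell^2$.

The mean contributes $\dot m^\top\Sigma_t^{-1}\dot m$. This equals the least energy of a shift of $(Q^{-1/2}w,v,g)$ that shifts $y$ by $\dot m$. Take a minimizer in (15), and for $j\ge1$ shift
$$
x_j\ \text{by}\ r_j\operatorname{Re}(e^{\mathrm i\omega j}\mathsf x),\qquad g_j\ \text{by}\ \ell\operatorname{Re}(e^{\mathrm i\omega j}\mathsf b).
$$
The required shifts of $w_j$ and $v_j$ are, up to $O(r_j/\ell)$,
$$
r_j\operatorname{Re}\big(e^{\mathrm i\omega j}(e^{\mathrm i\omega}I-A)\mathsf x\big)\quad\text{and}\quad r_j\operatorname{Re}(e^{\mathrm i\omega j}\mathsf v).
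$$
The shifts of $w_0$ and $g$ cost $O(r_1^2+k\ell^2)=o(U_k)$. Summation by parts gives $\sum_{j\le k}r_j^2e^{2\mathrm i\omega j}=O(r_k^2)=o(U_k)$. Altogether,
$$
\mathbb E\,\mathsf S^2\le(\iota/2+o(1))\,U_k.
$$

*Summation.* The right side of (18) is now at least
$$
\frac{2r_k^2}{\iota U_k}\Big(\big\|\operatorname{Re}\big(e^{\mathrm i\omega k}F_{D_0}(\omega)\nu\big)\big\|^2-o(1)\Big).
$$
Consecutive weights $r_k^2/U_k$ have ratio $1+O(1/\ell)$. Another summation by parts therefore lets us replace the squared norm by its average $\|F_{D_0}(\omega)\nu\|^2/2$. Finally,
$$
\sum_{\ell\le k\le T}\frac{r_k^2}{U_k}=(1+o(1))\log\frac{U_T}{U_{\lceil\ell\rceil}}=(4+o(1))\log\mu .
$$
Substitution into (17) completes the proof. •

### B. Plants with a Nondecaying Mode

A nondecaying mode can imitate the effect of a small error in $D$ while using almost no process noise.

**Theorem 4.** *Let Assumption 1 hold, and let $\lambda$ be an eigenvalue of $A$ with $|\lambda|\ge1$. Suppose that $\lambda$ is real, or $m\ge2$, or $p=2$. There is $c_1>0$ such that, for all large $\mu$ and every filter:*

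*(a) if $|\lambda|>1$, some admissible $(D,d)$ gives $\mathcal R_T\ge c_1\mu^2$ at a time $T=O(\log\mu)$;*

*(b) if $|\lambda|=1$, some admissible $(D,d)$ gives $\limsup_T\mathcal R_T/T\ge c_1\mu^2$.*

*Proof:* Take an eigenvector $u$, real if $\lambda$ is real. There are a real matrix $\Delta$ and a complex vector $b$ with $\Pi_{D_0}Cu=\Delta b$:

- If $\lambda$ is real, use $b=e_1$.
- If $m\ge2$, use $b=e_1+\mathrm ie_2$.
- If $p=2$, use $\Delta=\nu$.

Hence $Cu=\Delta b+D_0b'$ for some $b'$. Scale $u,\Delta,b'$ together so that $D_0+\Delta\in\mathbb D$.

Let $|z_k|\le1$ and $z_0=0$. Let $\alpha$ be a small fixed multiple of $\mu$, so that both of the following hypotheses are admissible:
$$
\begin{aligned}
H_0&:\ D=D_0, & d_k&=\alpha\operatorname{Re}\big(z_k(b-b')\big),\\
H_1&:\ D=D_0+\Delta, & d_k&=\alpha\operatorname{Re}(z_kb).
\end{aligned}
$$
Their outliers differ by $C\xi_k$, where $\xi_k=\alpha\operatorname{Re}(z_ku)$. So the state path $x$ under $H_1$ produces the same data as $x+\xi$ under $H_0$.

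Adding $\xi$ to $x$ shifts $w_k$ by $\alpha\operatorname{Re}((z_{k+1}-\lambda z_k)u)$. Suppose these shifts have total $Q^{-1}$-weighted energy at most one. By Pinsker's inequality, the laws of $x$ and $x+\xi$ are then within total variation $1/2$. Since $\|e\|^2+\|e+\xi_k\|^2\ge\|\xi_k\|^2/2$ for every $e$,
$$
\mathbb E_0\|\hat x_k-x_k\|^2+\mathbb E_1\|\hat x_k-x_k\|^2\ge\|\xi_k\|^2/4.\tag{19}
$$

For (a), work up to time $T$ and take $z_k=\lambda^{k-T}$ for $1\le k\le T$. Only $w_0$ is shifted, and its energy is at most one for some $T=O(\log\mu)$. Also $\xi_T=\alpha\operatorname{Re}u\ne0$. By (19), one hypothesis has
$$
\mathcal R_T\ge\alpha^2\|\operatorname{Re}u\|^2/8-T\max_{\mathbb D}J.
$$

For (b), take $z_k=\lambda^k\min(k/M,1)$ with an integer $M$. The energy over all time is $O(\alpha^2/M)$, which is at most one for large $M$. The time average of $\|\xi_k\|^2$ is at least $\alpha^2\|u\|^2/2$. Averaging (19) proves the claim. •

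The four theorems combine as follows.

**Corollary 1.** *Let Assumption 1 hold and let $\mu\to\infty$. In (ii) and (iii), suppose that the eigenvalue $\lambda$ is real, or $m\ge2$, or $p=2$.*

*(i) If $A$ is Schur, then $\mathcal P(\mu)=\Theta(\log\mu)$.*

*(ii) If $A$ has an eigenvalue $\lambda$ outside the unit circle and none on it, then $\mathcal P(\mu)=\Theta(\mu^2)$.*

*(iii) If $A$ has an eigenvalue $\lambda$ on the unit circle, then $\mathcal P(\mu)=\infty$ for large $\mu$, and*
$$
\inf_{\hat x}\sup_{D,d}\limsup_{T\to\infty}\mathcal R_T/T=\Theta(\mu^2).
$$

*(iv) If $A$ is Schur and $p=2$, then*
$$
\lim_{\delta\to0}\liminf_{\mu\to\infty}\frac{\mathcal P(\mu)}{\log\mu}
=\lim_{\delta\to0}\limsup_{\mu\to\infty}\frac{\mathcal P(\mu)}{\log\mu}=4\gamma(D_0).
$$

*Proof:* Since $\Pi_{D_0}C\ne0$, we can choose $\nu$ with $C^\top\nu\ne0$. Then $K\nu\ne0$, so $F_{D_0}(\omega)\nu\ne0$ for some $\omega\in(0,\pi)$. Theorems 1 and 3 give (i). Theorems 1 and 4 give (ii). For (iii), combine Theorem 4 with the ordinary KF $X_k(I)$, whose mean-square error is $O(\mu^2)$.

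In (iv), the lower bound is Theorem 3 optimized over $\omega$. For the upper bound, approximate $1/\Phi_{D_0}$ uniformly by a positive cosine polynomial. By the Fejér–Riesz theorem, this polynomial equals $|\psi|^2$ for a prefilter allowed in Case S. This makes $\sigma_{D_0}^2\tau_{D_0}^2$ arbitrarily close to $\gamma(D_0)$. Apply Theorem 2 and continuity in $D$. •

**Remark 2.** The upper bounds concern cumulative error, so gains at some times offset losses at others. They extend by conditioning to random outliers independent of the noises, but they do not cover outliers chosen from the measurements. The filter (3) also reprocesses past data with its current gain, so it costs more per step than the recursive filter of [1]. •

## IV. Application Example

Let two sensors measure one coordinate of a robot's deviation from its planned path:
$$
A=a,\qquad Q=1,\qquad C=\begin{bmatrix}1\\1\end{bmatrix},\qquad D_0=\begin{bmatrix}1\\0\end{bmatrix}.
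$$
The interference nominally affects only the first sensor, but an unknown fraction may reach the second. Assumption 1 holds for $0<\delta<1/\sqrt2$.

For $0\le a<1$, both $|F_D\nu|$ and $\Phi_D$ peak at $\omega=0$. The choice $\psi=1$ therefore gives $\sigma_D^2\tau_D^2=\gamma(D)$ for every $D$. In steady state, the decoupled estimate is a first-order autoregression with coefficient $a$ and variance $1/(1-a^2)-J(D)$. Theorem 2, together with Theorem 3 applied to small balls inside $\mathbb D$, gives
$$
\lim_{\mu\to\infty}\frac{\mathcal P(\mu)}{\log\mu}=4\,\frac{1+a}{1-a}\,\max_{D\in\mathbb D}\Big(\frac1{1-a^2}-J(D)\Big).
$$
For $a=0.9$ we have $J(D_0)\approx0.597$, and the limit is about $355$ when $\delta$ is small.

At $a=1$, the second sensor alone would give bounded error if the crosstalk were known to be zero. With any positive tolerance, every filter has a worst-case long-run mean-square error of order $\mu^2$. For $a>1$, the total price is finite again and is of order $\mu^2$.

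## V. Conclusion

For linear Gaussian plants with deterministic outliers, the cost of an unknown outlier matrix is governed by the position of the eigenvalues relative to the unit circle. On stable plants, the quadratic dependence on $\mu$ in [1] can be replaced by a total excess error of order $\log\mu$, and no filter achieves a smaller order. Under the conditions of Theorem 4, a nondecaying mode makes a quadratic cost unavoidable. That cost is bounded over time if no eigenvalue lies on the circle, and it accumulates linearly otherwise. Two questions remain open: the case of nonreal modes with a scalar outlier and at least three sensors, and the sharp constant for more than two sensors.
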